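# Learning in Slowly Stabilizing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a sequence of concave games must approach its limit for mirror descent to find the limit's Nash equilibrium, in the worst case over compact convex action sets and steep regularizers. Players share a step-size $\gamma^t$ that is square-summable but not summable. Suppose the limit is uniformly monotone of order $q>2$, where $q=\infty$ means strictly monotone. Then a nonincreasing bound $\varepsilon^t\to0$ on the distance between stage and limit payoff gradients guarantees convergence if and only if $\sum_t\gamma^t(\varepsilon^t)^{q/(q-1)}<\infty$. The counterexamples are two-player zero-sum games with exact gradients, whose three-dimensional action set and regularizer are tailored to the given sequences. At $q=2$ the criterion disappears: with steep regularizers and Lipschitz limit gradients, no rate is needed. Finally, matrix multiplicative weights can fail to converge with one qubit per player, in games that approach a strictly monotone limit at rate $(\sum_{n\le t}\gamma^n)^{-2/3}$.

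## 1. Introduction

When a changing environment settles down, one expects the agents who learn in it to settle down as well. Duvocelle, Mertikopoulos, Staudigl and Vermeulen [5, Theorem 7.2] proved this for mirror descent in games that converge to a strictly monotone limit. Besides the usual step-size conditions, their theorem has two hypotheses. The regularizer must satisfy Bregman reciprocity, and the distance $B^t$ between the stage and limit payoff gradients must satisfy $\sum_t\gamma^tB^t<\infty$.

The first hypothesis is restrictive. Pauwels [11] showed that a steep regularizer, continuous on a compact convex set, satisfies reciprocity only if that set is a polytope. This excludes matrix multiplicative weights [14], among other methods. We therefore ask: *on general action sets, how slowly may a game stabilize before learning fails?*

**Our contributions and prior work.** We consider a common step-size with $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2<\infty$. For steep regularizers, Lipschitz limit gradients and a nonincreasing bound $B^t\le\varepsilon^t\to0$, the answer is as follows.

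| Limit game | Convergence is guaranteed on all action sets exactly when |
|---|---|
| strictly monotone | $\sum_t\gamma^t\varepsilon^t<\infty$ |
| monotone of order $q\in(2,\infty)$ | $\sum_t\gamma^t(\varepsilon^t)^{q/(q-1)}<\infty$ |
| strongly monotone ($q=2$) | always |

*Lower bounds.* Our main result is the necessity of the first two conditions (Theorem 4.1). For each sequence that violates them, we construct an action set, a regularizer and a sequence of zero-sum games in which play moves a fixed distance from equilibrium infinitely often. The drift slowly builds up Bregman divergence while play stays near equilibrium, and the geometry then releases it in a large excursion. A simpler version of this mechanism defeats matrix multiplicative weights (Theorem 4.2).

*Upper bounds.* Sufficiency in the first two rows (Theorem 3.1) uses standard stochastic approximation arguments in the style of [3, 10]. These also show that no rate is needed under reciprocity. Thus either hypothesis of [5] can be removed, but not both. The last row (Theorem 3.2) needs a different argument, based on covering the sphere of directions. It is related in spirit to the length bounds for steepest descent curves of Manselli and Pucci [8].

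Earlier non-convergence results rely on features that are absent here. The cycles of [9] occur in games that are not strictly monotone, and the iterates in [4, 7] oscillate within a continuum of optimal solutions. The one-qubit examples of [13] concern slow convergence of optimistic methods in fixed games. For time-varying games, [1, 15, 16] bound cumulative errors, which does not exclude rare excursions, while [6] treats last iterates in unconstrained bilinear games. We know of no earlier necessary condition on the stabilization rate in our setting.

**Notation.** Norms are Euclidean unless marked otherwise. Superscripts denote rounds, and $\Delta z^t=z^{t+1}-z^t$. We drop the round when it is clear. We write $q'=q/(q-1)$, with $q'=1$ for $q=\infty$. The constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Stabilizing games

Each of finitely many players chooses an action from a compact convex set $\mathcal X_i$ in a finite-dimensional space. Passing to the affine hull, we assume that $\mathcal X_i$ has nonempty interior. Payoffs $u_i$ are $C^1$ on $\mathcal X=\prod_i\mathcal X_i$ and concave in $x_i$, and $v=(\nabla_{x_i}u_i)_i$.

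A game is *monotone of order* $q\in[2,\infty)$ if, for some $\beta>0$,
$$\langle v(x')-v(x),x'-x\rangle\le-\beta\|x'-x\|^q\qquad\text{for all }x,x'\in\mathcal X.$$
It is *monotone of order* $\infty$ if the left side is negative whenever $x\ne x'$. In either case it has a unique Nash equilibrium $\hat x$, characterized by $\langle v(\hat x),x-\hat x\rangle\le0$ for all $x$. The function
$$m(x)=\langle v(x),\hat x-x\rangle$$
is continuous and positive away from $\hat x$. For finite $q$ it is at least $\beta\|x-\hat x\|^q$.

The players face a deterministic sequence of games $\mathcal G^t$ with gradient fields $v^t$. We assume throughout that it converges to a game $\mathcal G$ with field $v$, meaning that
$$B^t=\max_{x\in\mathcal X}\|v^t(x)-v(x)\|\to0.$$

### 2.2. The learning process

As in [5], a *regularizer* is a continuous, strongly convex function $h_i\colon\mathcal X_i\to\mathbb R$ whose subdifferential has a continuous selection $\nabla h_i$ on its domain. Put $h=\sum_ih_i$, let $\kappa$ be its modulus of strong convexity, and set
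$$D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle\ge\tfrac\kappa2\|p-x\|^2.$$
Play starts at $X^1=\operatorname{argmin}h$ and follows
$$X^{t+1}=\operatorname*{argmax}_{x\in\mathcal X}\{\gamma^t\langle Y^t,x\rangle-D(x,X^t)\},\qquad Y^t=v^t(X^t)+U^t.$$
Here $U^t$ is a martingale difference sequence with uniformly bounded conditional second moments. The step-sizes are positive and deterministic, with
$$S^t:=\sum_{n\le t}\gamma^n\to\infty,\qquad\sum_t(\gamma^t)^2<\infty.\tag{2.1}$$
We use the standard inequality [5, Section 6], valid for all $p\in\mathcal X$:
$$D(p,X^{t+1})\le D(p,X^t)+\gamma^t\langle Y^t,X^t-p\rangle+\frac{(\gamma^t)^2}{2\kappa}\|Y^t\|^2.\tag{2.2}$$

*Reciprocity* means that $x^n\to p$ implies $D(p,x^n)\to0$. A regularizer is *steep* if it has no subgradient at any boundary point. If all regularizers are steep, the scores $y^t=\nabla h(X^t)$ satisfy
$$y^1=0,\qquad y^{t+1}=y^t+\gamma^tY^t,\qquad X^t=\nabla h^*(y^t),\tag{2.3}$$
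where the convex conjugate $h^*$ has a Lipschitz gradient.

## 3. Convergence to Nash equilibrium

### 3.1. General regularizers

**Theorem 3.1.** *Let $\mathcal G$ be monotone of order $q\in[2,\infty]$. Then $X^t\to\hat x$ almost surely under either of the following conditions:*

*(a) $\sum_t\gamma^t(B^t)^{q'}<\infty$;*

*(b) $h$ satisfies reciprocity.*

*Proof.* The series $\sum\gamma^nU^n$ and $\sum\gamma^n\langle U^n,X^n\rangle$ are $L^2$-bounded martingales, and $\sum(\gamma^n)^2\|Y^n\|^2$ has finite mean. Fix an outcome where all three converge. By (2.2), there is a sequence $e^s\to0$ such that, for all $s\le t$ and all $p\in\mathcal X$,
$$D(p,X^t)\le D(p,X^s)+\sum_{n=s}^{t-1}\gamma^n\langle v^n(X^n),X^n-p\rangle+e^s.\tag{3.1}$$

(a) Young's inequality, or boundedness of $\mathcal X$ if $q=\infty$, gives
$$\langle v^n(x),x-\hat x\rangle\le-\tfrac12m(x)+C(B^n)^{q'}.$$
Taking $p=\hat x$ in (3.1) yields $\sum_n\gamma^nm(X^n)<\infty$. Taking $p=X^s$ yields
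$$\tfrac\kappa2\|X^t-X^s\|^2\le C\sum_{n=s}^{t-1}\gamma^n+e^s.$$
Suppose that $\|X^s-\hat x\|\ge2\delta>0$ for arbitrarily large $s$. Each such $s$ then starts a run of rounds with $\|X^n-\hat x\|\ge\delta$ whose total step-size is bounded below. This contradicts the convergence of $\sum_n\gamma^nm(X^n)$.

(b) Fix $\delta>0$. By reciprocity, the points with $D(\hat x,x)\ge\delta$ are bounded away from $\hat x$. So there is $c>0$ such that $\langle v^n(x),x-\hat x\rangle\le-c$ at these points for all large $n$. By (3.1), $D(\hat x,X^s)<\delta$ for infinitely many $s$. If $s$ is the last such round up to a large round $t$, then (3.1) gives $D(\hat x,X^t)\le\delta+C\gamma^s+e^s$. Let $t\to\infty$ and then $\delta\to0$. ∎

### 3.2. Strongly monotone limits

For $q=2$, condition (a) reads $\sum_t\gamma^t(B^t)^2<\infty$. The next result removes it without assuming reciprocity.

**Theorem 3.2.** *Let $\mathcal G$ be monotone of order $2$, let $v$ be $L$-Lipschitz, and let all regularizers be steep. Then $X^t\to\hat x$ almost surely, however slowly $B^t$ tends to $0$.*

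The idea is that an excursion from equilibrium must cross many scales, and cannot point in nearly the same direction at three widely separated ones.

*Proof.* Translate so that $\hat x=0$. We first pass to continuous time, as in [2]. Let $y(\tau)$ be the piecewise linear path with $y(S^{t-1})=y^t+\sum_{n\ge t}\gamma^nU^n$, and put $x(\tau)=\nabla h^*(y(\tau))$. Almost surely, $\|x(\tau)-X^t\|\to0$ uniformly over $\tau\in[S^{t-1},S^t]$. Hence $\dot y=v(x)+b$ with $b(\tau)\to0$, and it suffices to show that $x(\tau)\to0$.

Set $\ell(x)=-\langle v(0),x\rangle\ge0$ and $w=v(0)-\dot y$. Whenever $\|b\|\le\beta\|x\|/2$, we have
$$\langle w,x\rangle\ge\tfrac\beta2\|x\|^2,\qquad\|w\|\le2L\|x\|.\tag{3.2}$$
Since $\frac d{d\tau}h^*(y)=-\ell(x)-\langle w,x\rangle$ and $h^*\ge-h(0)$, it follows that $\liminf\|x(\tau)\|=0$.

For $s<t$, convexity places $h^*(y(t))-h^*(y(s))$ between $\langle x(s),y(t)-y(s)\rangle$ and $\langle x(t),y(t)-y(s)\rangle$. With bars denoting averages over $[s,t]$, this says
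$$\ell(x(t))+\langle\bar w,x(t)\rangle\le\overline{\ell(x)+\langle w,x\rangle}\le\ell(x(s))+\langle\bar w,x(s)\rangle.\tag{3.3}$$

Let $\Psi(x)=\ell(x)+\frac\beta4\|x\|^2$, and suppose that $\limsup\Psi(x(\tau))>\lambda>0$. Fix $n$ and $\Lambda>1$, to be chosen below, and put $\lambda_k=\lambda\Lambda^{k-n}$. There are arbitrarily late times $s_1<\dots<s_n$ such that $p_k=x(s_k)$ satisfies $\Psi(p_k)=\lambda_k$, and $\Psi(x(\tau))\ge\lambda_k$ on $[s_k,s_n]$. Take them late enough that (3.2) holds on $[s_1,s_n]$.

For $k<l$, apply (3.3) on $[s_k,s_l]$ and write $\rho^2=\overline{\|x\|^2}$. The middle term is at least $\lambda_k+\frac\beta4\rho^2$, so
$$\langle\bar w,p_k\rangle\ge\tfrac\beta4(\rho^2+\|p_k\|^2),\qquad\|\bar w\|\le2L\rho.$$
These two inequalities imply
$$\tfrac\beta4\|p_k\|\le\|\bar w\|\le\tfrac{16L^2}\beta\|p_k\|,\qquad\langle\bar w,p_k\rangle\ge\tfrac\beta{4L}\|\bar w\|\|p_k\|.$$
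Call $k$ and $l$ *aligned* if $p_k/\|p_k\|$ and $p_l/\|p_l\|$ are within $\beta/(8L)$ of each other. In that case $\langle\bar w,p_l\rangle\ge\frac{\beta^2}{32L}\|p_k\|\|p_l\|$. Comparing the outer terms of (3.3) then gives
$$\ell(p_l)+\|p_k\|\|p_l\|\le C_0\lambda_k,\tag{3.4}$$
where $C_0$ depends only on $\beta$ and $L$.

Cover the unit sphere by finitely many sets of diameter at most $\beta/(8L)$, and let $n$ exceed twice their number. Then some three indices $j<k<l$ are pairwise aligned. If $\Lambda\ge2C_0$, applying (3.4) to $(j,k)$ and $(j,l)$ gives $\ell(p_k)\le\lambda_k/2$ and $\ell(p_l)\le\lambda_l/2$. Therefore
$$\|p_k\|\|p_l\|\ge\tfrac2\beta\sqrt{\lambda_k\lambda_l}\ge\tfrac2\beta\sqrt\Lambda\,\lambda_k.$$
For large $\Lambda$, this contradicts (3.4) for $(k,l)$. ∎

## 4. Failure of convergence

We now show that, for every $q>2$, condition (a) of Theorem 3.1 cannot be weakened for nonincreasing bounds.

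**Theorem 4.1.** *Let $2<q\le\infty$ and let $\gamma^t$ satisfy (2.1). Let $\varepsilon^t\ge0$ tend to $0$, be nonincreasing if $q<\infty$, and satisfy*
$$\sum_t\gamma^t(\varepsilon^t)^{q'}=\infty.$$
*Then there are a convex body $\mathcal C\subset\mathbb R^3$, a steep regularizer on $\mathcal C$, and two-player zero-sum games $\mathcal G,\mathcal G^1,\mathcal G^2,\dots$ on $\mathcal C\times\mathcal C$ such that:*

1. *all these games are monotone of order $q$ and have Lipschitz gradients;*
2. *$B^t\le\varepsilon^t$ for every $t$;*
3. *with exact gradients, $\limsup_t\|X^t-\hat x\|\ge1/4$.*

Theorems 3.1, 3.2 and 4.1 together give the table in the introduction. The geometry in Theorem 4.1 depends on the given sequences, but failure also occurs for a standard algorithm.

**Theorem 4.2.** *Let two players choose $2\times2$ density matrices using the von Neumann entropy regularizer and exact gradients. There is a zero-sum game $\mathcal G$, monotone of order $4$ and with quartic polynomial payoffs, with the following property. For every step-size satisfying (2.1), there are games $\mathcal G^t$ of the same kind such that*
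$$B^t=O\big((S^t)^{-2/3}\big),\qquad\sum_t\max_x\|v^{t+1}(x)-v^t(x)\|<\infty,$$
*and $X^t$ does not converge to the equilibrium of $\mathcal G$.*

After reducing to a single recursion, we prove two intermediate results. Proposition 4.3 turns stored energy into an excursion, and Proposition 4.4 shows that the permitted drift stores enough energy.

### 4.1. Symmetric games

From now on, subscripts denote coordinates. Let $\psi$ be odd, strictly increasing and locally Lipschitz, and put
$$\phi(x)=\sum_{i=1}^3\int_0^{x_i}\psi(s)\,ds,\qquad Jx=(-x_2,x_1,0).$$
For a concave $C^1$ function $g$, let $\mathcal G[g]$ be the zero-sum game in which playing $x$ against $x'$ earns
$$\langle x,Jx'\rangle+g(x)-g(x').$$
The players' gradients are $Jx'+\nabla g(x)$ and $Jx+\nabla g(x')$. If $g$ is a translate of $-\phi$ plus a linear function, the game is strictly monotone. If moreover $\psi(s)=\eta|s|^{q-2}s$ with $\eta>0$, it is monotone of order $q$.

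Suppose both players use the same steep regularizer, with conjugate $F$, in the games $\mathcal G[g^t]$. By (2.3) they always choose the same action $x^t$, and
$$y^1=0,\qquad x^t=\nabla F(y^t),\qquad\Delta y^t=\gamma^t\big(Jx^t+\nabla g^t(x^t)\big).\tag{4.1}$$

### 4.2. Releasing energy

Let $f\colon\mathbb R^2\to[0,\infty)$ be convex and even in $y_2$, with Lipschitz gradient, $\|\nabla f\|_\infty\le4$ and $f(0)\le3$. Write $a=-\partial_1f$ and assume that $a>0$. We require the following for some $K\ge1$, with $\nu=(50K)^{-2}$.

- **(H1)** If $y_1\ge0$, then $y_1a\le K(1+f)$ and $|y_2|\le f+y_1$.
- **(H2)** We have $\psi(s)\le\nu s$ on $[0,4]$. Moreover, $\psi(\|\nabla f\|_\infty)\le\omega(1/a)$ for a nonincreasing function $\omega\ge0$ with $\int_0^\infty\omega\le\nu$.

Since $u\,\omega(u)\le\nu$, these conditions imply
$$|\psi(\partial_2f)|\le\omega(1/a)\le\nu a.\tag{4.2}$$
For $0<\alpha\le1$, define the *energy* $E(y)=f(y)+\alpha y_1$ and consider the planar recursion
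$$x=\nabla E(y),\qquad\Delta y=\gamma\big(-x_2-\psi(x_1),\ x_1-\psi(x_2)\big).\tag{4.3}$$
Put $d=x_1\psi(x_1)+x_2\psi(x_2)\ge0$. Convexity and smoothness give
$$-\gamma d\le\Delta E\le-\gamma d+C\gamma^2.\tag{4.4}$$
Fix $T_0$, independent of $\alpha$, such that from round $T_0$ on each step has length at most $1/2$, each step changes $E$ by at most $1$, and the errors $C\gamma^2$ sum to at most $1$.

**Proposition 4.3.** *Suppose that (4.3) is run from a round $T\ge T_0$ with $y_1^T\ge1$ and $E(y^T)\ge6$. Then there is a first round $T'>T$ with $y_1^{T'}<1$. Moreover, $\zeta=y_2/y_1$ satisfies*
$$\Delta\zeta^t\ge\frac{\gamma^t}{2(y_1^t)^2}\qquad\text{for }T\le t<T'.\tag{4.5}$$

*Proof.* We use $\zeta$ as a Chetaev-type instability function. Allow $T'=\infty$ for now, and consider a round before $T'$ with $E\ge5$. Convexity gives $\langle y,x\rangle\ge E-3$. Since $x_1=\alpha-a$, both $y_1a$ and $y_1|x_1|$ are at most $K(1+E)\le2KE$. By (H1), (H2) and (4.2),
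$$y_1|\psi(x_2)|+|y_2\psi(x_1)|\le2K\nu E+\nu(4E+2KE)\le E/5.$$
Therefore
$$\frac{y_1^ty_1^{t+1}}{\gamma^t}\Delta\zeta^t=\langle y,x\rangle-y_1\psi(x_2)+y_2\psi(x_1)\ge1.$$
As $0<y_1^{t+1}\le2y_1^t$, inequality (4.5) holds at this round.

We claim that $E\ge5$ at every round before $T'$. Otherwise, let $t_1<T'$ be the first round with $E<5$, and let $t_0$ be the last earlier round with $E\ge6$. On $[t_0,t_1]$ we have $E\le7$, so
$$y_1a\le8K,\qquad y_1|x_1|\le8K,\qquad|\zeta|\le8.$$
Summing (4.5) over $t_0\le t<t_1$ gives $\sum\gamma/y_1^2\le32$. Also, $y_2$ changes sign at most once in this range, and $x_2y_2\ge0$ because $f$ is convex and even in $y_2$.

Define $\Omega(u)=\int_0^u\omega(s/(16K))\,ds$, so that $0\le\Omega\le16K\nu$. Let $\bar\omega$ be the average of the integrand between $y_1^t$ and $y_1^{t+1}$, or its value there if the two coincide. Both points lie in $[y_1^t/2,2y_1^t]$, so (4.2) gives
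$$|\psi(x_2)|\le\bar\omega\le32K\nu/y_1.$$
Since $\Delta\Omega(y_1)=-\gamma\bar\omega\,(x_2+\psi(x_1))$, we obtain
$$\gamma d\le\pm\Delta\Omega(y_1)+\gamma(\bar\omega+|x_1|)|\psi(x_1)|\le\pm\Delta\Omega(y_1)+72K^2\nu\frac\gamma{y_1^2},$$
with the sign $+$ when $y_2<0$ and $-$ otherwise. The first term telescopes on each of at most two intervals. Hence
$$\sum_{t_0\le t<t_1}\gamma d\le32K\nu+2304K^2\nu<1.$$
By (4.4), $E(y^{t_1})>5$, a contradiction.

Thus (4.5) holds until $T'$. Meanwhile $E\le E(y^T)+1$, which bounds both $y_1$ and $|\zeta|$. Since $\sum\gamma^t=\infty$, the round $T'$ is finite. ∎

### 4.3. Storing energy

Take the data of Theorem 4.1. After replacing $\varepsilon^t$ by $\min\{1,\varepsilon^t/2\}$, we may assume that $\varepsilon^t\le1$ and aim for $B^t\le2\varepsilon^t$. Define
$$r^t=\frac{(\varepsilon^t)^{q'-1}}{2+\sum_{n\le t}\gamma^n(\varepsilon^n)^{q'}},$$
with numerator $1$ if $q=\infty$. This sequence lies in $(0,1)$, is nonincreasing, and tends to $0$. The Abel–Dini theorem gives
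$$\sum_t\gamma^t\varepsilon^tr^t=\infty,\qquad\text{and}\qquad\sum_t\gamma^t(r^t)^q<\infty\ \text{ if }q<\infty.\tag{4.6}$$
We will design a geometry in which play lingers at distance at least of order $r^t$ from equilibrium. The first series then measures the energy gained, and the second controls the energy lost.

Choose $\Lambda$ with $4<\Lambda<2^q$. This is where $q>2$ is needed. For $j\ge0$, set
$$\tau_j=\sum_{i=0}^j\Lambda^{j-i}\Big(1+\sum_{t:\,r^t\ge2^{-i}}\gamma^t\Big),\qquad R_j=2^{-j}\tau_j,\qquad\theta_j=\frac{4^j}{\tau_j}.$$
Then $R_0=\theta_0=1$, the $R_j$ increase to infinity, and $\theta_{j+1}\le(4/\Lambda)\theta_j$. By monotonicity of $r^t$,
$$r^t\ge2^{-j}\implies S^t\le\tau_j.\tag{4.7}$$
For finite $q$, summing geometric series and using (4.6) gives $\sum_j2^{-jq}\tau_j<\infty$.

Let $\sigma(s)=\log(1+e^s)$ and
$$f(y_1,y_2)=\sum_{j\ge0}2^{-j}\big[\sigma(y_2-\theta_jy_1)+\sigma(-y_2-\theta_jy_1)\big].$$
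Write $\pi_j^\pm=\sigma'(\pm y_2-\theta_jy_1)$ and $\Pi=\sum_j2^{-j}(\pi_j^++\pi_j^-)$. Then $\|\nabla f\|_\infty\le\Pi\le4$ and $f(0)=4\log2<3$. With $K=2/(1-4/\Lambda)$, we have
$$y_1a\le Kf\qquad\text{if }y_1\ge0,\tag{4.8}$$
$$\Pi\le3\cdot2^{-j}\qquad\text{if }a\le1/R_j,\tag{4.9}$$
$$|\partial_2f|\ge\Pi/3\ge a/3\qquad\text{if }y_1\ge0\text{ and }|y_2|\ge1.\tag{4.10}$$
For (4.8), convexity gives $\sigma(\pm y_2-\theta_{j+1}y_1)\ge(1-4/\Lambda)\theta_jy_1\pi_j^\pm$, and we sum with weights $2^{-j}$. For (4.9), use $a\ge\theta_j(\Pi-2^{1-j})$ and $1/R_j=2^{-j}\theta_j$. For (4.10), note that $\pi_j^-/\pi_j^+\le e^{-y_2}$ when $y_1,y_2\ge0$.

Condition (H1) follows from (4.8) and the term $j=0$ of $f$. For (H2), choose $\psi$ as follows.

- If $q<\infty$, take $\psi(s)=\eta|s|^{q-2}s$.
- If $q=\infty$, take the continuous odd function with slope $\eta/R_{j+1}$ on $(3\cdot2^{-j-1},3\cdot2^{-j})$ and slope $\eta$ on $(3,\infty)$.

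Let $\omega=\psi(4)$ on $(0,1)$ and $\omega=\psi(3\cdot2^{-j})$ on $[R_j,R_{j+1})$. By (4.9), $\psi(\Pi)\le\omega(1/a)$. In both cases $\sum_jR_{j+1}\psi(3\cdot2^{-j})$ is a finite multiple of $\eta$. We fix $\eta>0$ small enough that (H2) holds.

The third coordinate will serve as a clock. Let $\chi(s)=\int_0^s\min\{1,u_+\}\,du$, and define
$$F(y)=f(y_1,y_2)+\sigma(-y_3)+\sum_{k\ge1}\alpha_k\chi(y_1-c_ky_3),\tag{4.11}$$
where $0\le\alpha_k\le2^{-k}$ and $0\le c_k\le1$. We call the $k$-th summand a *wall* with weight $\alpha_k$ and speed $c_k$. It is *inactive* when $y_1\le c_ky_3$, since it then contributes nothing to $\nabla F$. By Lemma A.1, $F^*$ is a steep regularizer on a convex body $\mathcal C$ with $0\in\mathcal C\subset\{x_3\le0\}$.

Take
$$g(x)=x_3-\phi(x),\qquad g^t(x)=g(x)-b^tx_2,\qquad b^t\in\{0,\varepsilon^t\}.$$
The game $\mathcal G[g]$ has equilibrium $(0,0)$, and $B^t\le2\varepsilon^t$. Recursion (4.1) becomes
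$$\Delta y=\gamma\big(-x_2-\psi(x_1),\ \ x_1-\psi(x_2)-b,\ \ 1-\psi(x_3)\big).\tag{4.12}$$
In particular, $\Delta y_3\ge\gamma$. We abbreviate $f(y_1^t,y_2^t)$ to $f^t$.

**Proposition 4.4.** *Suppose there are finitely many walls, all with positive speed. If $b^t=\varepsilon^t$ and $y_1^t\ge1$ for all large $t$, then $y_1^t$ and $f^t$ are $o(y_3^t)$, and $f^t>6$ infinitely often.*

*Proof.* Since $x_3\le0$, smoothness gives
$$\Delta F\le-\gamma\sum_ix_i\psi(x_i)+C\gamma b+C\gamma^2.$$
As $F\ge f\ge0$ and $b^t\to0$, both $f^t$ and $\sum_{n\le t}\gamma^n\sum_ix_i^n\psi(x_i^n)$ are $o(S^t)$. For each $\delta>0$, we have $\|x\|\le\delta+C_\delta\sum_ix_i\psi(x_i)$ on $\mathcal C$. Hence $\sum_{n\le t}\gamma^n\|x^n\|=o(S^t)$, and so $y_1^t=o(S^t)$. Since $y_3^t\ge S^{t-1}$, the first assertion follows. It also follows that all walls are eventually inactive, so that $(x_1,x_2)=\nabla f$.

Suppose that $f^t\le6$ for all large $t$. By (4.2), eventually $\Delta y_2\le-\gamma\varepsilon$. Thus $y_2\to-\infty$, and $y_1\to\infty$ by (H1). By (4.10), from some round $s$ on, all the preceding facts hold together with
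$$x_2\le-a/3,\qquad\gamma|x_2|\le\Delta y_1\le\min\{1,2\gamma\Pi\}.$$
Convexity, (H2) and (4.8) then give
$$\Delta f\ge\gamma\varepsilon|x_2|-4\,\omega\Big(\frac{y_1}{Kf}\Big)\Delta y_1.\tag{4.13}$$
Over any run of these rounds in which $f\le e$, the subtracted terms sum to at most
$$4\int_0^\infty\omega\Big(\frac u{2Ke}\Big)\,du\le8K\nu e\le e/4.$$
Taking $e=6$ shows that the total loss is finite. Next take $e=\max_{s\le n\le t}f^n$ and start the run where this maximum is attained. This shows that $f^t\ge\frac34f^s>0$ for all $t\ge s$. Since $f(y_1,0)\to0$ as $y_1\to\infty$, convexity in $y_2$ yields
$$|x_2^t||y_2^t|\ge f^t-f(y_1^t,0)\ge\tfrac12f^s\qquad\text{for large }t.\tag{4.14}$$

For large $t$, choose $j$ with $2^{-j}\le r^t<2^{1-j}$. Then $j$ is large too, so $y_1^s\le6KR_j$. Whenever $y_1\ge6KR_j$, estimates (4.8) and (4.9) give $\Delta y_1\le6\cdot2^{-j}\gamma$. By (4.7),
$$y_1^t\le6KR_j+1+6\cdot2^{-j}\tau_j\le(6K+7)R_j.$$
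The $j$-th term of $f$ now gives
$$|y_2^t|\le6\cdot2^j+\theta_jy_1^t\le(6K+13)2^j.$$
By (4.14), $|x_2^t|$ is at least a positive constant times $r^t$. The gains in (4.13) therefore have infinite sum, by (4.6). This contradicts $f^t\le6$. ∎

### 4.4. Proof of Theorem 4.1

We add walls one at a time. Each new wall causes an excursion, and later recedes so that energy can build up again.

At stage $k$ we have $k$ walls with positive speeds, rounds $1=t_0<\dots<t_k$, and values $b^t$ for $t<t_k$, such that (4.12) satisfies
$$y_1^{t_i}<1\qquad\text{for }0\le i\le k.\tag{4.15}$$
This holds for $k=0$. For fixed $b^t$, each iterate depends continuously on the weights and speeds. Small changes in these therefore preserve any finite list of strict inequalities.

Continue with $b^t=\varepsilon^t$ for $t\ge t_k$. If $y_1^t<1$ at some round $t>t_k$, call it $t_{k+1}$ and add a wall of weight $0$ and speed $1$.

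Otherwise, put $c=\min\{1,c_1,\dots,c_k\}$ and choose $j$ with $2^{-j}\le c/24$. Proposition 4.4 provides $T>\max\{t_k,T_0\}$ with
$$f^T>6,\qquad y_1^T<\tfrac c2y_3^T,\qquad KR_j(f^T+2)<\tfrac c2y_3^T.\tag{4.16}$$
Set $b^t=0$ for $t\ge T$. Add a wall of speed $0$ and weight $0<\alpha\le\min\{2^{-k-1},c/4\}$, so small that (4.15) and (4.16) persist and $\alpha y_1^T\le1$. If now $y_1^T<1$, put $t_{k+1}=T$.

If instead $y_1^T\ge1$, the pair $(y_1,y_2)$ follows (4.3) for as long as $y_1\ge1$ and the old walls are inactive. During that time $f\le E\le f^T+2$. At any such round with $y_1\ge\frac c2y_3$, estimates (4.8), (4.9) and (4.16) give $\Pi\le c/8$, so
$$\Delta y_1\le\gamma(2\Pi+\alpha)\le\tfrac c2\Delta y_3.$$
Since each planar step has length at most $1/2$, induction gives $y_1\le\frac c2y_3+\frac12\le cy_3$. The old walls thus remain inactive. Proposition 4.3 yields a round $t_{k+1}>T$ with $y_1^{t_{k+1}}<1$.

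In either case, raise the new wall's speed to a small $c_{k+1}\in(0,1]$ that preserves $y_1^{t_i}<1$ for $i\le k+1$. This completes stage $k+1$.

Now use all the walls in (4.11). The gradients of the partial sums converge uniformly, so the resulting trajectory satisfies $y_1^{t_k}\le1$ for every $k$. At these rounds, the term $j=0$ of $f$ gives $a\ge\sigma'(-1)>1/4$. Hence
$$x_1^{t_k}\le-\tfrac14+\sum_i\alpha_i\chi'(1-c_iy_3^{t_k}).$$
The sum tends to $0$ by dominated convergence, because every $c_i$ is positive. Thus $\limsup_t\|x^t\|\ge1/4$. ∎

### 4.5. Proof of Theorem 4.2

Identify a density matrix with its Bloch vector in the unit ball of $\mathbb R^3$. Write this vector as $e_1+x$, where $e_1=(1,0,0)$. The conjugate of the negative von Neumann entropy is then
$$F(y)=\log(2\cosh\|y\|)-y_1.$$
Take $\psi(s)=10^{-5}s^3$ and $\mathcal G=\mathcal G[-\phi]$, whose equilibrium is $(0,0)$. All games below leave the plane $y_3=0$ invariant. Let $f$ be the restriction of $F$ to this plane.

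We have $f\ge\|y\|-y_1$ and $a=1-y_1\tanh(\|y\|)/\|y\|$. For $y_1\ge0$,
$$y_1a\le\|y\|a\le f+\|y\|(1-\tanh\|y\|)\le f+1,\qquad y_2^2\le f(f+2y_1).\tag{4.17}$$
Also $\|\nabla f\|^2\le2a\le4$, because $e_1+\nabla f$ lies in the unit disc. Thus (H1) and (H2) hold with $K=1$ and $\omega(u)=\psi(\min\{2,\sqrt{2/u}\})$, whose integral is $12\cdot10^{-5}$. Since $y_1<1$ implies $\|x\|\ge a\ge1-\tanh1$, it suffices to produce infinitely many rounds with $y_1<1$.

Play $\mathcal G$ until a sufficiently late round, and then proceed in cycles. Cycle $k$ starts with one round of $\mathcal G$. We then choose $\varepsilon\le2^{-k}$, small in terms of the current round and state, and run two phases. The constants $C$ below do not depend on $k$.

*First phase.* While $y_1\ge1$ and $f<6$, use $g^t(x)=-\phi(x)-\varepsilon x_2$. By (4.2), $\Delta y_2\le-\gamma\varepsilon$. By (4.17), $y_2^2\le Cy_1$ and $|\Delta y_1|\le C\gamma y_1^{-1/2}$, so $\Delta(y_1^{3/2})\le C\gamma$. Let $\tau$ be the total step-size spent in this phase. Once $\tau$ exceeds a threshold depending only on the initial state, we have
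$$y_1\le C\tau^{2/3},\qquad\varepsilon\tau\le C\tau^{1/3}.$$
For small $\varepsilon$, the phase therefore ends with $\tau\le C\varepsilon^{-3/2}$ and $y_1\le C_1/\varepsilon$, where $C_1\ge1$ is an absolute constant.

*Second phase.* Put $\alpha=\varepsilon/C_1$. While $y_1\ge1$, use $g^t(x)=-\phi(x+\alpha e_1)+\alpha x_2$. The scores follow (4.3) and start with $E\ge6$, so this phase ends by Proposition 4.3. The cycle thus ends with $y_1<1$.

The energy is bounded uniformly over all cycles. Indeed, after a nonempty first phase we have $f\le7$ and $E\le8$. If the first phase is empty, we choose $\varepsilon$ so small that $\alpha y_1\le2^{-k}$ at the start. In all other rounds the energy increases only through the summable errors in (4.4).

By (4.17), it follows that $y_1(\alpha+\zeta^2)\le C$ throughout a nonempty second phase, including its final state. Consecutive values of $y_1$ differ by a factor of at most $2$. So (4.5) gives
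$$\sum_{\text{second phase}}\gamma^t\le C\sum_{\text{second phase}}\int_{\zeta^t}^{\zeta^{t+1}}\frac{du}{(\alpha+u^2)^2}\le C\alpha^{-3/2}.$$
For small $\varepsilon$, we thus have $S^t\le C\varepsilon^{-3/2}$ throughout the cycle, and hence $B^t\le2\varepsilon\le C(S^t)^{-2/3}$. Each cycle changes the game at most three times, each time by $O(2^{-k})$, so the total variation is finite. ∎

## 5. Concluding remarks

The summability condition of [5] is unnecessary under reciprocity. Once reciprocity is dropped, it is exactly the right worst-case condition for strictly monotone limits. Uniform monotonicity of order $q>2$ changes only its exponent.

Two questions remain open. The first is the exact threshold for a fixed geometry. For the game of Theorem 4.2, our results show that $B^t=O((S^t)^{-p})$ can fail for $p\le2/3$ and suffices for $p>3/4$. The second is whether Theorem 3.2 holds without steepness or without Lipschitz gradients.

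## Appendix A. The regularizer

**Lemma A.1.** *Let $F(y)=\sum_jw_j\chi_j(\langle n_j,y\rangle)$ on $\mathbb R^d$, where the $w_j>0$ are summable, the $n_j$ are bounded, and each $\chi_j$ is $\sigma$ or $\chi$. Suppose that the $n_j$ with $\chi_j=\sigma$ span $\mathbb R^d$. Then $h=F^*$ is a steep regularizer on*
$$\mathcal C=\Big\{\sum_jw_j\lambda_jn_j:\ 0\le\lambda_j\le1\Big\}.$$

*Proof.* The function $F$ differs by a bounded amount from $\sum_jw_j\langle n_j,y\rangle_+$, which is the support function of the compact convex set $\mathcal C$. Hence $\operatorname{dom}h=\mathcal C$. Since $\nabla F$ is Lipschitz, $h$ is strongly convex. Since $F$ is strictly convex, $h$ is $C^1$ in the interior of $\mathcal C$ and has no subgradients on the boundary [12, Theorems 26.1 and 26.3].

It remains to prove continuity. Let $x^k=\nabla F(y^k)$ be interior points converging to $x\in\mathcal C$. Along a subsequence, $\chi_j'(\langle n_j,y^k\rangle)\to\lambda_j$ for every $j$. The conjugates $\chi_j^*$ are continuous and uniformly bounded on $[0,1]$, so
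$$x=\sum_jw_j\lambda_jn_j,\qquad h(x^k)\to H:=\sum_jw_j\chi_j^*(\lambda_j).$$
Put $\delta_j(s)=\chi_j(s)+\chi_j^*(\lambda_j)-\lambda_js$, a nonnegative function with infimum $0$. Then
$$H-h(x)=\inf_y\sum_jw_j\delta_j(\langle n_j,y\rangle).$$

We show by induction on $\dim W$ that this infimum vanishes when the sum is restricted to the $n_j$ in a subspace $W$. Let $z^k$ be the projection of $y^k$ on $W$. If $z^k$ has a cluster point, every term vanishes there. This covers $W=\{0\}$.

Otherwise $\|z^k\|\to\infty$. Let $e$ be a cluster point of $z^k/\|z^k\|$. For $n_j\in W$, we have $\lambda_j=1$ if $\langle n_j,e\rangle>0$ and $\lambda_j=0$ if $\langle n_j,e\rangle<0$. Take $y$ nearly optimal for $W\cap e^\perp$, and replace it by $y+se$. As $s\to\infty$, the terms with $n_j\perp e$ are unchanged and the others decrease to $0$. This completes the induction.

Taking $W=\mathbb R^d$ gives $H=h(x)$. Hence $h(x^k)\to h(x)$ along every convergent sequence of interior points. Approximating boundary points by interior ones then gives continuity on $\mathcal C$. ∎
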